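\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{What Is One More Budget Constraint Worth?\\ Exact Rates for Learning Customer Types from Revealed Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A customer with a random linear utility over $n$ products buys an optimal bundle under $m$ random budget constraints, and a learner sees only the constraints and the bundle. Birge, Li and Sun conjectured that several constraints make the utility distribution easier to learn than one does. We determine the gain for populations of $k$ customer types, with no separation assumed between the types. The minimax rate for recovering the types from $T$ purchases is exactly $T^{-1/d}$, where
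\[
d=\max\{1,\ \min\{n,D(k)+1\}-m\}
\]
and $D(k)\approx\log_2k$ counts the terms of the sequence $1,3,8,15,32,63,128,\dots$ that are at most $k$. Each additional constraint thus roughly doubles the number of types that can be learned at a given rate. The sequence comes from an extremal problem in discrete tomography, which we solve. For fixed $k$ and $m$, the types can be learned with time and sample size polynomial in $n$, even if a small constant fraction of the customers have arbitrary utilities. When the law of the constraints is unknown, or the types may be arbitrarily rare, we find the minimax rates up to a logarithm.
\end{abstract}

\section{Introduction}

Revealed preference theory infers what customers value from what they buy. Most of its learning-theoretic versions posit a single utility function behind all purchases. Birge, Li and Sun \cite{BLS} dropped this premise. In their model every customer draws a linear utility from an unknown distribution, solves a linear program with one budget constraint, and is observed once. They treat a von Mises--Fisher distribution and a point mass subject to $\delta$-corruption. In closing, they conjecture that programs with several constraints, such as limits on money, time and storage, would make the distribution easier to learn.

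We ask how much one more constraint is worth. The sign of the effect is not evident, because a purchase always reveals just one cone that contains the utility, however many constraints there are. We study the basic model of a segmented market, in which there are $k$ customer types. For one or two types, extra constraints do not change the rate of learning. From three types on they do: the minimax error is of order $T^{-1/d}$, and each constraint lowers $d$ by exactly one until it reaches $1$. Table~\ref{tab} shows the first cases. This proves the conjecture for finitely many types, in the sense of rate exponents.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Number of types $k$ & $1$--$2$ & $3$--$7$ & $8$--$14$ & $15$--$31$ & $32$--$62$\\
\midrule
One constraint & $T^{-1}$ & $T^{-1/2}$ & $T^{-1/3}$ & $T^{-1/4}$ & $T^{-1/5}$\\
Two constraints & $T^{-1}$ & $T^{-1}$ & $T^{-1/2}$ & $T^{-1/3}$ & $T^{-1/4}$\\
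Three constraints & $T^{-1}$ & $T^{-1}$ & $T^{-1}$ & $T^{-1/2}$ & $T^{-1/3}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for recovering the types when there are $n\ge6$ products.}
\label{tab}
\end{table}

\textbf{Related Literature:} Three lines of work bear on our results.

Revealed preference and inverse optimization: Sample complexity bounds for one common utility appear in \cite{BV,ZR,Balcan}. Recent work on online inverse linear optimization handles general feasible sets and corrupted feedback \cite{OS,Cai}, still with one target objective. Hudson, Charlin and Frejinger \cite{HCF} fit context-dependent preference distributions to observed solutions. The parameter rate in \cite{BLS} is conditional on an assumed inequality between the distance of two parameters and the distance of the data they generate. Proposition~\ref{prop:stab} proves an inequality of this kind for finite mixtures. We know of no earlier minimax rate for a mixture of types in this model, even with one constraint.

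Mixture models: For smooth kernels such as the Gaussian, the minimax rate for a mixing distribution with $k$ atoms is $T^{-1/(4k-2)}$ \cite{HK}. Closest to us is the work of Mao and Wu \cite{MW} on mixtures of permutations. They show that the relative orders on sets of $2\lfloor\log_2k\rfloor+2$ items identify a $k$-mixture and that smaller sets do not, and they obtain a sample complexity exponent logarithmic in $k$ for Mallows mixtures. We follow their plan of first solving a noiseless identification problem and then transferring it to data. Our noiseless problem concerns ratios of utilities and has different thresholds. Our transfer rests on linear programming duality.

Discrete tomography: Which finite sets are determined by their line sums in given directions is a question going back to R\'enyi \cite{Renyi}; see \cite{MPS,AL}. Our hard instances are projections of the two-colored cube, a construction attributed to Lorentz in \cite{AL}. To prove them minimal we count vertices of a convex hull, as is done in the plane in \cite[Theorem 2.2]{AL}, and add a parity argument.

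Section~\ref{sec:model} sets up the model and solves the noiseless problem. Section~\ref{sec:known} gives the exact rate when the law of the constraints is known, and Section~\ref{sec:unknown} treats an unknown law. Section~\ref{sec:comp} discusses computation. All proofs are in the appendix.

\section{Model Setup}\label{sec:model}

Let $1\le m<n$. A customer with utility $u\in\R^n$ solves
\[
\mathrm{LP}(u,A,b):\qquad \max_x\ u^\top x\quad\text{s.t.}\quad Ax\le b,\quad 0\le x_i\le1,\ \ i=1,\dots,n,
\]
where $A\in\R_+^{m\times n}$ and $b\in\R^m_+$. The case $m=1$ is the program of \cite{BLS}. Ties are broken by a fixed measurable rule that never buys a product with $u_i\le0$. The learner receives i.i.d.\ observations $\mathcal D_T=\{(x_t^*,A_t,b_t)\}_{t=1}^T$, where $x_t^*$ solves $\mathrm{LP}(u_t,A_t,b_t)$ and $u_t$ is hidden. We call the law of $(A,b)$ the \emph{design}.

\begin{assumption}\label{assp}
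There are known constants $\underline a\in(0,1)$, $\lambda\in(1,1/\underline a)$ and $\Gamma\ge1$ such that:
\begin{itemize}
\item $(A,b)$ is independent of $u$. It has a density $g$ with respect to the uniform distribution on $[\underline a,1]^{m\times n}\times[0,n]^m$, and $1/\Gamma\le g\le\Gamma$.
\item $u$ has law $(1-\delta)P^*+\delta P'$. Here $P'$ is arbitrary, and $P^*$ has at most $k$ atoms, the \emph{types}, which lie in
\[
\Theta=\{u:\ \|u\|_2=1,\ u>0,\ \max_iu_i\le\lambda\min_iu_i\}.
\]
\end{itemize}
\end{assumption}

The condition $\lambda<1/\underline a$ says that relative prices vary more than relative utilities. Something of this kind is needed: with two products, no purchase distinguishes between ratios $u_1/u_2$ above $1/\underline a$.

Let $\M_k$ be the set of distributions on $\Theta$ with at most $k$ atoms. For $0<\alpha\le1/k$, let $\M_{k,\alpha}$ consist of those whose atoms all have mass at least $\alpha$. Purchases depend only on ratios of utilities, so for $I\subset[n]$ we put
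\[
\rho_I(u,v)=\max_{i,j\in I}\ \log\frac{u_i/u_j}{v_i/v_j},\qquad \rho=\rho_{[n]}.
\]
This is Hilbert's projective metric. On $\Theta$ it is at most $2\log\lambda$, and for fixed $n$ it is equivalent to the Euclidean distance. With respect to $\rho$, we write $\HH(P,Q)$ for the Hausdorff distance between the supports of $P$ and $Q$, and $\W(P,Q)$ for the $1$-Wasserstein distance. Positive constants $c,C$ depend only on $(k,m,\alpha,\underline a,\lambda,\Gamma)$. Constants $c_n,C_n$ may also depend on $n$.

\paragraph{The challenge of the problem.}
Take three products and one constraint. Consider two populations, each uniform on three types (up to scale):
\[
P:\ (e^r,1,1),\ (1,e^r,1),\ (1,1,e^r);\qquad Q:\ (1,e^r,e^r),\ (e^r,1,e^r),\ (e^r,e^r,1).
\]
Their supports are at distance $r$, yet each ratio $u_i/u_j$ has the same law under both. Prices that nearly tie two products therefore do not distinguish them. The learner must wait until all three products are nearly tied, which has probability of order $r^2$. With two constraints, an optimal bundle can hold two products at fractional levels. One further near-tie, of probability of order $r$, then brings all three products to the margin.

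We thus need to know how many products must be examined together. The \emph{marginal on $I$} of a signed measure on positive vectors is its image under $u\mapsto u_I/\|u_I\|_2$. Define
\[
k_1=1,\qquad k_p=\begin{cases}2^p-1,&p\text{ even},\\ 2^p,&p\ge3\text{ odd},\end{cases}\qquad D(k)=\max\{p:k_p\le k\}.
\]

\begin{proposition}\label{prop:ghost}
(i) Let $\min\{n,D(k)+1\}\le q\le n$. Let $\nu$ be a signed measure on at most $2k$ positive unit vectors, with an atom of absolute mass $\omega$. Then the marginal of $\nu$ on some set of $q$ products has an atom of absolute mass at least $\omega/(2k)!$.

(ii) Let $2\le p\le\min\{n-1,D(k)\}$ and $0<r\le\log\lambda$. There are $P,Q\in\M_{k,1/k}$ with the same marginal on every set of at most $p$ products, such that every atom of $P$ is at distance at least $r$ from every atom of $Q$. All ratios $u_i/u_j$ of their atoms lie in $[e^{-r},e^r]$.
\end{proposition}

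So sets of $\min\{n,D(k)+1\}$ products identify a population of $k$ types, and smaller sets do not. From now on,
\begin{equation}\label{eq:d}
d=\max\{1,\ \min\{n,D(k)+1\}-m\},\qquad q=m+d.
\end{equation}
Note that $\min\{n,D(k)+1\}\le q\le n$, and that $q$ is bounded in terms of $k$ and $m$. Of the $q$ products to be examined together, the optimal basis supplies $m$, and each of the other $d$ requires a near-tie.

\section{Known-Design Setting}\label{sec:known}

In this section the learner knows $g$, as a seller who randomizes the constraints would. We start with the lower bound.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{assp} with $\delta=0$, for every $g$, every $T\ge1$ and every estimator $\hat P$,
\[
\sup_{P^*\in\M_{k,\alpha}}\E\,\HH(\hat P,P^*)\ge c_nT^{-1/d}.
\]
The same holds with $\W$ in place of $\HH$.
\end{theorem}

To match it, we measure marginals of $P^*$ directly from purchases. Split each set $I$ of $q$ products into its first $m$ elements $B$ and its last $d$ elements $J$. Let $F_I$ be the observable event
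\[
F_I=\{Ax^*=b,\ \text{the fractional coordinates of $x^*$ are exactly }B,\ \text{and }x^*_J=0\}.
\]

\begin{lemma}\label{lem:probe}
Under Assumption~\ref{assp} there are constants $s_0,C_0>0$, independent of $n$, with the following property. Let $|I|=q$, let $z\in\R^I$ be positive with $\max z_i\le\lambda\min z_i$, and let $0<s\le s_0$. There is an explicit weight $\Psi(A,b)$ such that $Z=Z_{I,z,s}=\Psi(A,b)\,\ind\{F_I\}$ satisfies:
\begin{enumerate}
\item[(a)] $|Z|\le Cn^ms^{-d}$, and $\E[\,|Z|\mid u]\le2^d$ for every $u$.
\item[(b)] $K(u):=\E[Z\mid u]$ depends only on $u_I$ and lies in $[0,1]$ for every $u\in\R^n$.
\item[(c)] For $u\in\Theta$, we have $K(u)=1$ if $\rho_I(u,z)\le s$, and $K(u)\le C_0s/\rho_I(u,z)$ otherwise.
\end{enumerate}
\end{lemma}

The sample mean of $Z$ therefore estimates the share of customers whose ratios on $I$ are within about $s$ of those of $z$. This neighborhood has dimension $m+d-1$, but the variance of $Z$ is only of order $s^{-d}$. Algorithm~\ref{alg} looks for a population that does not put more mass in any such neighborhood than the data allow.

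The algorithm uses two grids. Let $\mathcal Z_{I,s}$ be the set of $z\in[1,\lambda]^I$ with $\min z_i=1$ and all $\log z_i\in(s/4)\mathbb Z$. Every $u\in\Theta$ is within $s/4$ of this grid in $\rho_I$. Put
\[
\gamma=1/(2k+1)!,\qquad \eta=\gamma\alpha/7 .
\]
Let $\mathcal Q_T\subset\M_{k,\alpha}$ be a finite set that can be reached from every member of $\M_{k,\alpha}$ by moving each atom by at most $1/T$ and changing the masses by at most $\eta$ in total.

\begin{algorithm}[h]
\caption{Multiscale fitting of marginals}\label{alg}
\begin{algorithmic}[1]
\State Input: dataset $\mathcal D_T$. The \emph{scales} are the integer powers of two in $[2/T,s_0]$.
\State For each scale $s$, each $|I|=q$ and each $z\in\mathcal Z_{I,s}$, compute the sample mean $\bar Z_{I,z,s}$.
\State Say that $Q$ \emph{passes} scale $s$ if
\[
Q\{u:\rho_I(u,z)\le s/2\}\le\max\{\bar Z_{I,z,s},0\}+3\eta\quad\text{for all $I$ and all }z\in\mathcal Z_{I,s}.
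\]
\State Output: a $\hat P\in\mathcal Q_T$ that passes the most consecutive scales, starting from the largest.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{assp}, let $P^*\in\M_{k,\alpha}$ and $\delta\le\eta$. For every $r>0$, the output of Algorithm~\ref{alg} satisfies
\[
\prob\big(\HH(\hat P,P^*)\ge r\big)\le Cn^q\exp\big(-cTr^d/n^m\big).
\]
In particular, $\E\,\HH(\hat P,P^*)\le C(n^m\log n/T)^{1/d}$.
\end{theorem}

There is no factor $\log T$. A candidate can fail only near its own atoms, so for each $I$ and each scale only boundedly many sample means have to be accurate. The two theorems give our main result.

\begin{corollary}
For fixed $n$ and $0\le\delta\le\eta$, the minimax risk in $\HH$ over $P^*\in\M_{k,\alpha}$ and all $P'$ is of exact order $T^{-1/d}$. For $n\ge m+2$, it is of order $1/T$ if and only if $k<k_{m+1}$.
\end{corollary}

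The lower bound extends to $\delta>0$ by taking $P'=P^*$. The case $k=m=1$ is the $\delta$-corruption model of \cite{BLS}, where an excess prediction error of order $T^{-1/4}\log T$ is obtained under weaker assumptions on the design and on $\delta$. Under our assumptions the utility itself is recovered at rate $1/T$.

\section{Unknown-Design Case}\label{sec:unknown}

Now let $g$ be unknown and $\delta=0$. The weight $\Psi$ can no longer be computed, but it still serves in the analysis. For $P\in\M_k$ define
\[
f_P(I,A,b)=P\{u:\ \mathrm{LP}(u,A,b)\text{ has a unique solution, and it satisfies }F_I\}.
\]
This function does not involve $g$. Let $\|\cdot\|$ be the $L^2$ norm when $(A,b)$ follows the design and $I$ is an independent, uniformly chosen set of $q$ products.

\begin{proposition}\label{prop:stab}
Under Assumption~\ref{assp},
\[
\|f_P-f_Q\|^2\ge c_n\HH(P,Q)^d\ \text{ on }\M_{k,\alpha},\qquad
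\|f_P-f_Q\|^2\ge c_n\W(P,Q)^{\max\{2,d\}}\ \text{ on }\M_k.
\]
\end{proposition}

These inequalities reduce the problem to regression. Draw independent uniform sets $I_1,\dots,I_T$, and let $Y_t$ indicate whether the $t$-th purchase satisfies $F_{I_t}$. The \emph{least squares estimator} over a class minimizes $\sum_t(Y_t-f_P(I_t,A_t,b_t))^2$ over $P$ in that class.

\begin{theorem}\label{thm:ls}
Let Assumption~\ref{assp} hold with $\delta=0$, and let $T\ge2$.
\begin{enumerate}
\item[(i)] If $P^*\in\M_{k,\alpha}$, the least squares estimator over $\M_{k,\alpha}$ has $\E\,\HH(\hat P,P^*)\le C_n(\log T/T)^{1/d}$.
\item[(ii)] If $P^*\in\M_k$, the least squares estimator over $\M_k$ has $\E\,\W(\hat P,P^*)\le C_n(\log T/T)^{1/\max\{2,d\}}$. For $k\ge2$, every estimator has worst-case risk at least $c_nT^{-1/\max\{2,d\}}$ over $\M_k$.
\end{enumerate}
\end{theorem}

Part (ii) concerns the whole distribution and allows arbitrarily rare types. The exponent is capped at $1/2$ because the shares of the types cannot be estimated faster than that. For $n\ge m+3$, the rate $T^{-1/2}$ is attained, up to a logarithm, exactly when $k<k_{m+2}$. With one constraint this means at most seven types.

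\section{Computational Aspects and Discussions}\label{sec:comp}

The set $\mathcal Q_T$ has size exponential in $n$. We avoid searching it by running Algorithm~\ref{alg} on small sets of products and joining the results. The joining step recognizes a type from a few of its coordinates, a device also used in \cite{MW}.

\begin{proposition}\label{prop:time}
In the setting of Theorem~\ref{thm:upper}, let $\epsilon\in(0,1/2)$. There is an algorithm that returns at most $k$ vectors which, with probability at least $1-\epsilon$, are within Hausdorff distance $C(n^m\log(n/\epsilon)/T)^{1/d}$ of the types. It uses at most $(nT)^C$ elementary real operations and evaluations of $g$.
\end{proposition}

We end with two remarks.

Dimension: The experiments in \cite{BLS} led its authors to suspect a curse of dimensionality. Proposition~\ref{prop:time} shows that there is none for a fixed number of types and constraints under a known design. Our lower bounds are for fixed $n$, and we do not claim that the factor $n^m\log n$ is optimal. The algorithm is not meant to be practical for large $k$.

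Open questions: The corruption level $\eta$ is independent of $n$ and $T$ but decreases quickly with $k$. We do not know the largest level at which the rate $T^{-1/d}$ survives. We also leave open whether the logarithms in Theorem~\ref{thm:ls} can be removed, and what a constraint is worth when the utility distribution is continuous.

\appendix

\section{Auxiliary Lemmas}

Besides Bernstein's inequality, we use the following standard facts.

\begin{lemma}[Le Cam]\label{lem:lecam}
If two parameters are at distance at least $r$ and the laws of their datasets are within total variation distance $1/2$, then every estimator has expected error at least $r/4$ at one of them.
\end{lemma}

\begin{lemma}[Dirichlet]\label{lem:dir}
For reals $\theta_1,\dots,\theta_M$ and $\epsilon>0$, there is an integer $1\le\ell\le\lceil1/\epsilon\rceil^M$ such that every $\ell\theta_i$ is within $\epsilon$ of an integer.
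\end{lemma}

\begin{lemma}[{Least squares, \cite[Theorem 11.5]{GKKW}}]\label{lem:ls}
Let $\mathcal F$ be a class of $[0,1]$-valued functions whose subgraphs have VC dimension at most $V\ge1$. Given $T\ge2$ i.i.d.\ samples with responses in $[0,1]$ and regression function $f\in\mathcal F$, the least squares estimator over $\mathcal F$ satisfies $\E\|\hat f-f\|_{L^2}^2=O(V\log T/T)$, with an absolute constant.
\end{lemma}

For a vertex of the feasible region, let $R$ be the set of tight budget rows, $B$ the set of fractional coordinates, and $S$ the set of coordinates equal to $1$. We write $A_{RB}$ for a submatrix and $A_j$ for a column.

\begin{lemma}[Optimal bases]\label{lem:basis}
For almost every $(A,b)$, every vertex has $|R|=|B|$ and $A_{RB}$ invertible. The vertex is optimal for $u$ if and only if
\begin{equation}\label{eq:kkt}
y:=A_{RB}^{-\top}u_B\ge0,\qquad u_j\ge A_{Rj}^\top y\ \ (j\in S),\qquad u_j\le A_{Rj}^\top y\ \ (j\notin B\cup S).
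\end{equation}
Fix $u$ with $u>0$ or $u_B\ne0$. Then for almost every $A$ none of these inequalities is an equality, so the vertex, if optimal, is the only optimal solution.
\end{lemma}

\begin{proof}
For almost every $A$ all square submatrices are invertible. A vertex has $|R|\ge|B|$, and $|R|>|B|$ would put $b_R$ in one of finitely many proper affine subspaces. So exactly $n$ linearly independent constraints are active, and \eqref{eq:kkt} says that their multipliers are nonnegative. If $u_B\ne0$, Cramer's rule shows that each $y_i$ is a nonzero rational function of $A$. Given $y\neq0$, the equation $u_j=A_{Rj}^\top y$ confines $A_j$ to a hyperplane. If $B=\emptyset$ and $u>0$, the conditions compare $u_j$ with $0$, and again there is no equality.
\end{proof}

\section{Proof of Section~\ref{sec:model}}

Taking logarithms identifies positive vectors up to scale with $\R^n/\R\one$. Forgetting product $i$ becomes projection along $e_i$.

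\begin{lemma}\label{lem:xray}
Let $p\ge1$. Let $\nu\ne0$ be a signed measure on $\R^{p+1}/\R\one$ with finite support $X$. Suppose that $\nu$ gives mass zero to every line parallel to one of $e_1,\dots,e_{p+1}$. Then $|X|\ge2^{p+1}-2$, with strict inequality if $p\ge3$ is odd. In all cases $|X|\ge2k_p-1$.
\end{lemma}

\begin{proof}
The linear functionals on the quotient are the vectors $\xi$ with $\sum_i\xi_i=0$. For each nonconstant $\sigma\in\{\pm1\}^{p+1}$, the set $\Xi_\sigma$ of functionals with $\sigma_i\xi_i>0$ for all $i$ is nonempty. Let $X_\sigma\neq\emptyset$ be the set of points of $X$ that maximize some $\xi\in\Xi_\sigma$ over $X$.

Let $w\in X_\sigma$ and fix $i$. The line $w+\R e_i$ has mass zero, so it contains another point $w+\tau e_i$ of $X$. By maximality, every such point has $\tau\sigma_i<0$. Thus $w$ determines $\sigma$. The sets $X_\sigma$ are therefore disjoint, and $|X|\ge2^{p+1}-2$.

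Suppose that equality holds and $p\ge2$. Then each $X_\sigma$ is a single point $w^\sigma$, which is the unique maximizer of every $\xi\in\Xi_\sigma$, and these points exhaust $X$. All points of $X$ are extreme in its convex hull, so no three are collinear.

Let $\sigma,\sigma'$ be nonconstant and differ only in coordinate $i$. Their other coordinates contain both signs. Hence the functionals with $\xi_i=0$ and $\sigma_j\xi_j>0$ for $j\ne i$ form a nonempty open subset of the functionals that vanish on $e_i$. Choose one that takes distinct values on the distinct lines parallel to $e_i$ that meet $X$. Its maximizers lie on one such line. For $j\ne i$ and small $\epsilon>0$, the maximizers of $\xi\pm\epsilon(e_i-e_j)$ lie on that line too, and they are $w^\sigma$ and $w^{\sigma'}$. The line contains no third point of $X$, so $\nu(w^{\sigma'})=-\nu(w^\sigma)$.

The cube of dimension $p+1\ge3$ stays connected when two antipodal vertices are removed. So $\nu(w^\sigma)=\beta\prod_i\sigma_i$ for some $\beta\ne0$. Summing over nonconstant $\sigma$ gives total mass $-\beta(1+(-1)^{p+1})$. The total mass is zero, so $p$ is even.
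\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ghost}]
(i) We first show that every $\nu\ne0$ with at most $2k$ atoms has a nonzero marginal on some set of $q$ products. This is clear if its total mass is nonzero. Otherwise take an inclusion-minimal $I$ with nonzero marginal, and write $|I|=p+1\ge2$. By minimality, this marginal satisfies the hypothesis of Lemma~\ref{lem:xray}. Hence $2k\ge2k_p-1$, so $k_p\le k$ and $|I|\le\min\{n,D(k)+1\}\le q$. Any superset of $I$ of size $q$ has a nonzero marginal.

Now fix the $M\le2k$ support points. The map from their masses to the masses of the atoms of all marginals on $q$ products is given by a $0$--$1$ matrix, which we have shown to be injective. Choose an invertible $M\times M$ submatrix. By Cramer's rule its inverse has entries of absolute value at most $(M-1)!$. So $\omega$ is at most $M!$ times the largest absolute mass of an atom of a marginal.

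(ii) For $S\subset[p+1]$, let $u^S$ be proportional to the vector whose $i$-th entry is $e^r$ if $\min\{i,p+1\}\in S$ and $1$ otherwise. Let $P$ and $Q$ be the laws of $u^S$ for a uniformly random $S$ of even and of odd size, respectively. A set of at most $p$ products leaves some index of $[p+1]$ unused. Toggling that index in $S$ shows that the two marginals agree.

We have $u^\emptyset=u^{[p+1]}$, and all other pairs are at distance at least $r$. If $p$ is odd, both $\emptyset$ and $[p+1]$ have even size. The supports are then disjoint, and each has at most $2^p=k_p$ atoms, of mass at least $1/k_p$. If $p$ is even, $P$ and $Q$ share one atom, of mass $2^{-p}$ in both. Delete it and renormalize. The marginals still agree, and each distribution is uniform on $2^p-1=k_p$ atoms. Finally, $k_p\le k$.
\end{proof}

\section{Proof of Section~\ref{sec:known}}

\subsection{Proof of Theorem~\ref{thm:lower}}

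\begin{proof}
We find two members of $\M_{k,1/k}\subset\M_{k,\alpha}$ whose supports are at mutual distance at least $c_nT^{-1/d}$, and whose laws for one observation are within total variation distance $1/(2T)$. Lemma~\ref{lem:lecam} then applies to both losses.

\emph{Case $d=1$.} Let $V$ bound the number of vertices of the feasible region, and let $M=2VT$. Consider the utilities $\one+(\lambda-1)(\ell/M)e_1$ for $\ell=0,\dots,M$. Almost surely each has a unique optimum. A vertex is optimal for an interval of values of $\ell$, so the optimum changes at most $V$ times. Hence some two consecutive utilities give different purchases with probability at most $V/M=1/(2T)$. Their distance is at least $(\lambda-1)/(\lambda M)$. Take the two point masses.

\emph{Case $d\ge2$.} Here $p:=m+d-1=\min\{n-1,D(k)\}\ge2$. Take $P,Q$ from Proposition~\ref{prop:ghost}(ii). Consider a triple $(R,B,v)$, where $1\le|R|=|B|\le m$ and $v$ is an atom of $P$ or $Q$. Rescale all atoms so that the coordinate $i_0=\min B$ equals $1$. All their coordinates then lie in $[e^{-r},e^r]$. Put
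\[
y=A_{RB}^{-\top}v_B,\qquad N=\{j\notin B:\ e^{-r}\le A_{Rj}^\top y\le e^r\}.
\]
Call $A$ \emph{informative} if some triple has $y\ge0$ and $|N|\ge d$.

If $y\ge0$, then $1=A_{Ri_0}^\top y\le\|y\|_1$, so some $y_i\ge1/m$. Under the uniform design and given $A_{RB}$, the events $j\in N$ are therefore independent and have probability at most $Cr$ each. By a union bound and $g\le\Gamma$, the matrix $A$ is informative with probability at most $C_nr^d$.

Suppose that $A$ is not informative and that $(A,b)$ is outside the null sets of Lemma~\ref{lem:basis} for all atoms. We claim that each vertex, with sets $(R,B,S)$, is bought with the same probability under $P$ and $Q$. If $B=\emptyset$, condition \eqref{eq:kkt} has the same truth value for all positive $u$. Otherwise group the atoms by the rescaled vector $u_B$. Within a group, $y$ is fixed. If $y\not\ge0$, nobody in the group buys the vertex. If $y\ge0$, the inequalities in \eqref{eq:kkt} with $j\notin N$ have the same truth value throughout the group. So the buyers in the group are either nobody, or are described by a condition on the ratios of the coordinates in $B\cup N$. Since $|B\cup N|\le m+d-1=p$, they have the same mass under $P$ and $Q$. Summing over the groups proves the claim.

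The total variation distance for one observation is thus at most $C_nr^d$. Take $r$ to be a small multiple of $T^{-1/d}$.
\end{proof}

\subsection{Key Lemmas for the Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
\emph{Step 1: integrating over the budget.} Write $A_B$ for the $m\times m$ matrix of columns in $B$, and $y=A_B^{-\top}u_B$. For every $u\in\R^n$ and almost every $A$,
\begin{equation}\label{eq:vol}
\mathrm{vol}\{b\in[0,n]^m:F_I\text{ occurs}\}=|\det A_B|\cdot\ind\{y>0,\ u_j<A_j^\top y\text{ for all }j\in J\}.
\end{equation}
Indeed, both sides vanish unless $u_B>0$: the left by the tie-breaking rule, and the right because $u_B=A_B^\top y$. Let $u_B>0$. By Lemma~\ref{lem:basis}, up to a null set, $F_I$ occurs exactly when the indicator is $1$ and
\[
b\in\sum_{j\in S}A_j+A_B(0,1)^m,\qquad S=\{j\notin B:u_j>A_j^\top y\}.
\]
This parallelepiped lies in $[0,n]^m$ and has volume $|\det A_B|$. Note that the products outside $I$ do not appear on the right of \eqref{eq:vol}.

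\emph{Step 2: the weight.} Define $\kappa>0$ by $e^{4\kappa}=1/(\lambda\underline a)$. Rescale $z$ so that its entries lie in $[\underline ae^{2\kappa},e^{-2\kappa}]$. The $m\times m$ matrix $G_0=\one\one^\top+(\kappa/2)\mathrm{Id}$ is invertible and has $G_0^{-\top}\one>0$. By continuity there are a closed cube $\mathcal G$ around $G_0$ and $0<s_0\le\kappa/2$ such that every $G\in\mathcal G$ is invertible, has entries in $[e^{-\kappa},e^\kappa]$, and satisfies $G^{-\top}v>0$ for all positive $v$ with $\max v_i\le e^{s_0}\min v_i$.

Draw the following independently and uniformly: $G$ from $\mathcal G$, and for each $j\in J$ a point $h_j$ of the probability simplex in $\R^B$ and a number $\tau_j\in[-2s,-s]\cup[s,2s]$. Set
\[
A_i=z_iG_i\quad(i\in B),\qquad A_j=z_je^{\tau_j}Gh_j\quad(j\in J).
\]
All entries lie in $[\underline a,1]$, and $(G,h,\tau)$ can be recovered from $A_I$. The vector $e^{\tau_j}h_j$ has Lebesgue density at most $C/s$ on $\R^m$, and $|\det G|\ge c$. So $A_I$ has a density $\pi\le Cs^{-d}$ with respect to the uniform distribution on $[\underline a,1]^{m\times q}$. Define
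\[
\Psi(A,b)=\frac{2^dn^m\,\pi(A_I)}{g(A,b)\,|\det A_B|}\prod_{j\in J}\mathrm{sign}(\tau_j),
\]
with $\Psi=0$ where $\pi=0$. Then
\begin{equation}\label{eq:psi}
|\Psi|\le Cn^ms^{-d},\qquad \E|\Psi|\le Cn^m,\qquad\E\Psi^2\le Cn^{2m}s^{-d}.
\end{equation}
By \eqref{eq:vol}, $\E[\,|Z|\mid u]\le2^d$. This proves (a).

\emph{Step 3: the mean.} Put $v_i=u_i/z_i$ for $i\in I$. Then $y=G^{-\top}v_B$, and the inequality $u_j<A_j^\top y$ reads $v_j<e^{\tau_j}h_j^\top v_B$, which does not involve $G$. For $\theta\in[-\infty,\infty)$,
\[
\E\big[2\,\mathrm{sign}(\tau_j)\,\ind\{\theta<\tau_j\}\big]=\phi(\theta/s),\qquad\phi(x)=\min\{1,(2-|x|)_+\}.
\]
So \eqref{eq:vol} gives, for every bounded measurable function $\chi$ of $h=(h_j)_{j\in J}$,
\begin{equation}\label{eq:kernel}
\E[Z\chi(h)\mid u]=\E_h[\chi(h)K(u,h)],\qquad
K(u,h)=\prob_G(G^{-\top}v_B>0)\prod_{j\in J}\phi\Big(\frac1s\log\frac{v_j}{h_j^\top v_B}\Big).
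\end{equation}
Here $\E_h$ and $\prob_G$ refer to the uniform draws of Step 2, and $K(u,h)=0$ unless $v>0$. Since $0\le K(u,h)\le1$, taking $\chi=1$ proves (b).

\emph{Step 4: localization.} We prove the following statement for $u\in\Theta$, which implies (c):
\begin{equation}\label{eq:local}
K(u,\cdot)\equiv1\ \text{ if }\rho_I(u,z)\le s,\qquad \prob_h\big(K(u,h)>0\big)\le\frac{C_0s}{\rho_I(u,z)}.
\end{equation}
We have $\rho_I(u,z)=\log(\max v_i/\min v_i)$, so the first claim follows from the choice of $s_0$ and the form of $\phi$.

For the second, take $C_0\ge8$. We may assume that $\rho_I(u,z)>8s$ and that $K(u,h)>0$ for some $h$. Every $v_j$ with $j\in J$ is then within a factor $e^{2s}$ of a convex combination of the entries of $v_B$. Hence
\[
\rho_B(u,z)\ge\rho_I(u,z)-4s\ge\rho_I(u,z)/2.
\]
This is impossible for $m=1$. For $m\ge2$, scale $v$ so that the largest entry of $v_B$ is $v_i=1$, and let $v_{i'}$ be the smallest. Since $\rho_B(u,z)\le2\log\lambda$, we have $v_i-v_{i'}\ge c\rho_I(u,z)$. Fix $j\in J$. If $K(u,h)>0$, then $h_j^\top v_B\in(0,1]$ lies in a fixed interval of length at most $4s$. On each line parallel to $e_i-e_{i'}$, this confines $h_j$ to a segment of length at most $Cs/\rho_I(u,z)$. Fubini's theorem gives \eqref{eq:local}.
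\end{proof}

The next lemma makes Proposition~\ref{prop:ghost}(i) stable when atoms nearly coincide on several different scales. Let $P,Q\in\M_k$, let $X$ be the union of their supports, and let $\nu=Q-P$. Call the pair \emph{$(r,\omega)$-separated} if every partition of $X$ into parts of diameter less than $r$ has a part $X'$ with $|\nu(X')|\ge\omega$.

Two members of $\M_{k,\alpha}$ with $\HH(P,Q)=r>0$ are $(r,\alpha)$-separated. Indeed, one of them has an atom at distance $r$ from the support of the other, and the part containing this atom contains no atom of the other.

\begin{lemma}\label{lem:sep}
For every $L\ge1$ there is $c_L>0$, depending only on $(L,k,m)$, such that the following holds. If $P,Q$ are $(r,\omega)$-separated with $r,\omega>0$, then there are a set $I$ of $q$ products, an integer power of two $s\in[c_Lr,r/L]$, an atom $u^0$ of $Q$ and a set $X_0\subset X$ with
\[
\rho_I(u,u^0)\le s/4\ \text{ on }X_0,\qquad\rho_I(u,u^0)\ge Ls\ \text{ on }X\setminus X_0,\qquad\nu(X_0)\ge\gamma\omega.
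\]
\end{lemma}

\begin{proof}
Each distance between points of $X$ is attained on two products. So there is $N\subset[n]$ with $q\le|N|\le q+4k^2$ and $\rho_N=\rho$ on $X$. Let $\epsilon=1/(64L)$. Apply Lemma~\ref{lem:dir} to the at most $2k|N|$ numbers $r^{-1}\log u_i$, for $u\in X$ and $i\in N$, and put $\Delta=r/\ell$. We obtain vectors $w(u)\in\mathbb Z^N$ with $|\log u_i-\Delta w_i(u)|\le\epsilon\Delta$.

For $I\subset N$, write $u\sim_Iv$ if $w(u)-w(v)$ is constant on $I$. Then
\[
u\sim_Iv\ \Rightarrow\ \rho_I(u,v)\le4\epsilon\Delta,\qquad u\not\sim_Iv\ \Rightarrow\ \rho_I(u,v)\ge(1-4\epsilon)\Delta\ge\Delta/2.
\]
The classes of $\sim_N$ have diameter less than $r$, so one has absolute mass at least $\omega$. Apply Proposition~\ref{prop:ghost}(i), with $N$ as the set of products, to the image of $\nu$ under $u\mapsto e^{w(u)}/\|e^{w(u)}\|_2$. It gives a set $I\subset N$ of size $q$ and a class of $\sim_I$ of absolute mass at least $\omega/(2k)!$.

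There are at most $2k$ classes of $\sim_I$, and their masses sum to zero. So some class $X_0$ has $\nu(X_0)\ge\gamma\omega$, and it contains an atom $u^0$ of $Q$. Let $s$ be the power of two in $[16\epsilon\Delta,32\epsilon\Delta)$. Then $4\epsilon\Delta\le s/4$ and $Ls<\Delta/2\le r$. The bound on $\ell$ gives $s\ge c_Lr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $L=\max\{2+C_0/\eta,\ 2\log\lambda/s_0\}$ and $\Lambda=1+1/c_L$. Fix $s_1\ge2/T$. Call $(I,z,s)$ \emph{relevant} if $s\ge s_1$ is a scale and $z\in\mathcal Z_{I,s}$ is within $\Lambda s$ of a type in $\rho_I$. Each scale has at most $Cn^q$ relevant triples. Let $\mathcal E$ be the event that $|\bar Z-\E Z|\le\eta$ for all relevant triples.

By Lemma~\ref{lem:probe}(a), both $|Z|$ and $\E Z^2$ are at most $Cn^ms^{-d}$. Bernstein's inequality and a sum over the scales give
\begin{equation}\label{eq:good}
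\prob(\mathcal E^c)\le\min\Big\{1,\ Cn^q\sum_{\ell\ge0}\exp\big(-cT(2^\ell s_1)^d/n^m\big)\Big\}\le Cn^q\exp(-cTs_1^d/n^m).
\end{equation}
By Lemma~\ref{lem:probe}(b), corruption changes $\E Z$ by at most $\delta\le\eta$. So on $\mathcal E$, every relevant triple satisfies
\begin{equation}\label{eq:acc}
\Big|\bar Z_{I,z,s}-\int K\,dP^*\Big|\le2\eta.
\end{equation}
We now work on $\mathcal E$.

\emph{Some candidate passes all scales $s\ge s_1$.} Let $Q^*\in\mathcal Q_T$ approximate $P^*$ as in the definition of $\mathcal Q_T$. The test at $(I,z,s)$ holds trivially if its left side is zero. Otherwise $z$ is within $s/2+1/T\le s$ of a type, so the triple is relevant, and
\[
Q^*\{\rho_I(u,z)\le s/2\}\le P^*\{\rho_I(u,z)\le s\}+\eta\le\int K\,dP^*+\eta\le\bar Z_{I,z,s}+3\eta.
\]
Hence $\hat P$ also passes all scales $s\ge s_1$.

\emph{Every distant candidate fails one of them.} Let $Q\in\mathcal Q_T$ have $r'=\HH(Q,P^*)\ge s_1/c_L$. Apply Lemma~\ref{lem:sep} to the $(r',\alpha)$-separated pair $P^*,Q$. The resulting $s$ lies in $[s_1,s_0]$, because $r'\le2\log\lambda$. Choose $z\in\mathcal Z_{I,s}$ within $s/4$ of $u^0$. The atom $u^0$ is within $r'\le s/c_L$ of a type, so the triple is relevant.

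In $\rho_I$, the points of $X_0$ are within $s/2$ of $z$, and the other points of $X$ are at distance at least $(L-1)s$. By Lemma~\ref{lem:probe}, $\int K\,dP^*\le P^*(X_0)+\eta$. With \eqref{eq:acc} and $\gamma\alpha=7\eta$, this gives
\[
\max\{\bar Z_{I,z,s},0\}+3\eta\le P^*(X_0)+6\eta<Q(X_0)\le Q\{\rho_I(u,z)\le s/2\}.
\]
So $Q$ fails scale $s$.

Therefore $\HH(\hat P,P^*)<s_1/c_L$ on $\mathcal E$. Taking $s_1=c_Lr$ in \eqref{eq:good} proves the tail bound for $r\ge2/(c_LT)$. For smaller $r$, the quantity $Tr^d$ is bounded, and the bound holds after enlarging $C$. Integrating over $r$ gives the bound in expectation.
\end{proof}

\section{Proof of Section~\ref{sec:unknown}}

\subsection{Proof of Proposition~\ref{prop:stab}}

\begin{proof}
We first show that an $(r,\omega)$-separated pair with $r\le2\log\lambda$ satisfies
\begin{equation}\label{eq:stab}
\|f_P-f_Q\|^2\ge c_n\,\omega^2r^d .
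\end{equation}
Apply Lemma~\ref{lem:sep} with $L=\max\{4kC_0,\ 2\log\lambda/s_0\}$, and take the weight $\Psi$ for $(I,u^0_I,s)$. Let $\chi(h)$ indicate that $K(u,h)=0$ for all $u\in X\setminus X_0$. By \eqref{eq:local}, $\E_h\chi\ge1-2kC_0/L\ge1/2$, and $K(u,\cdot)\equiv1$ on $X_0$. By \eqref{eq:kernel},
\[
\E\big[\Psi\,\chi(h)\,(f_Q-f_P)(I,A,b)\big]=\nu(X_0)\,\E_h\chi\ge\gamma\omega/2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:psi} give $\E[(f_Q-f_P)(I,A,b)^2]\ge c_n\omega^2s^d$ for this $I$. Since $s\ge c_Lr$ and $I$ is drawn with probability $1/\binom nq$, this proves \eqref{eq:stab}.

The first claim is the case $(r,\omega)=(\HH(P,Q),\alpha)$.

For the second, let $P\ne Q$ and take a minimum spanning tree of $(X,\rho)$. Deleting an edge $e$ of length $r_e$ splits $X$ into a set $X_e$ and its complement, which are at distance at least $r_e$ from each other. Moving mass along the tree gives $\W(P,Q)\le\sum_er_e|\nu(X_e)|$. So some edge has $r_e|\nu(X_e)|\ge\W(P,Q)/(2k)$. Every partition into parts of diameter less than $r_e$ refines the split at $e$. Hence the pair is $(r_e,\omega)$-separated with $\omega=|\nu(X_e)|/(2k)$. Since $\omega\le1$ and $r_e\le2\log\lambda$,
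\[
\omega^2r_e^d\ge c(\omega r_e)^{\max\{2,d\}}\ge c\,\W(P,Q)^{\max\{2,d\}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}

\begin{proof}
By Lemma~\ref{lem:basis}, $f_{P^*}$ is the regression function of $Y_t$. A least squares minimizer exists, because an atom has finitely many possible response patterns on the sample and the masses range over a compact set.

For each $I$, the relation $\theta\le f_P(I,A,b)$ is semialgebraic jointly in $(\theta,A,b)$ and in the atoms and masses of $P$, by the Tarski--Seidenberg theorem. A semialgebraic family of sets has finite VC dimension \cite{GJ}. Lemma~\ref{lem:ls} thus gives $\E\|f_{\hat P}-f_{P^*}\|^2\le C_n\log T/T$ for both classes. The upper bounds follow from Proposition~\ref{prop:stab} and Jensen's inequality.

The lower bound $c_nT^{-1/d}$ is Theorem~\ref{thm:lower}. For the lower bound $cT^{-1/2}$, fix two distinct types and give the first one mass $1/2$ or $1/2+c/\sqrt T$. For small $c$, the two laws of $(u_1,\dots,u_T)$, and hence of $\mathcal D_T$, are within total variation distance $1/2$ by Pinsker's inequality. Apply Lemma~\ref{lem:lecam}.
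\end{proof}

\section{Proof of Section~\ref{sec:comp}}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Let $n_0=\max\{q,k+1\}$. On at most $n_0$ products, all grids in Algorithm~\ref{alg} can be taken of size polynomial in $T$; for $\mathcal Q_T$, round the numbers $\log(u_i/\min_ju_j)$ down to multiples of $1/T$. So we may assume $n>n_0$.

For every set $N$ of $n_0$ products that contains product $1$, run Algorithm~\ref{alg} with candidates on $N$ and with the sets $I\subset N$. The marginal of $P^*$ on $N$ has at most $k$ atoms, each of mass at least $\alpha$. Also $K$ depends only on $u_I$, and $q\ge\min\{|N|,D(k)+1\}$. So the proof of Theorem~\ref{thm:upper} applies to this marginal. By a union bound, with probability at least $1-\epsilon$ all these runs have error at most $r=C(n^m\log(n/\epsilon)/T)^{1/d}$. Assume this event.

Use the coordinates $w_i=\log(u_i/u_1)$, $2\le i\le n$, in which the supremum distance lies between $\rho/2$ and $\rho$. All distances below are supremum distances. For every set $U$ of at most $k$ coordinates, we have a set $\hat S_U$ of at most $k$ points within Hausdorff distance $r$ of the projection of the types on $U$.

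For each $U$ with $|U|=k-1$ and each $\zeta\in\hat S_U$, form a vector $\hat w$ as follows. Put $\hat w_U=\zeta$. For $j\notin U$, take a point $\zeta'\in\hat S_{U\cup\{j\}}$ with $\zeta'_U$ nearest to $\zeta$, and put $\hat w_j=\zeta'_j$. Keep $\hat w$ if $\hat w_{U'}$ is within $6r$ of $\hat S_{U'}$ for all $U'$ of size $k$.

\emph{Every type $w$ is within $5r$ of a kept vector.} Choose $U$ to contain, for each other type $w'$, a coordinate attaining $\|w-w'\|_\infty$. Take $\zeta\in\hat S_U$ within $r$ of $w_U$. For $j\notin U$, the chosen $\zeta'$ has $\|\zeta'_U-\zeta\|_\infty\le2r$, and it is within $r$ of the projection of some type $w'$. Then $\|w-w'\|_\infty=\|w_U-w'_U\|_\infty\le4r$, so $|\hat w_j-w_j|\le5r$. This $\hat w$ is kept.

\emph{Every kept vector is within $7r$ of a type.} Otherwise choose $U'$ to contain, for each type, a coordinate in which it differs from $\hat w$ by more than $7r$. Then $\hat w_{U'}$ is more than $6r$ from $\hat S_{U'}$, a contradiction.

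Return a maximal set of kept vectors with pairwise distances greater than $14r$. It has at most $k$ elements and is within Hausdorff distance $19r$ of the types. The total number of operations is at most $(nT)^C$.
\end{proof}

\end{document}
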